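\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hol}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A factorization of the density and of the local time for the nonlinear stochastic heat equation and applications to parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $u$ solve the stochastic heat equation on the line with a fractional Laplacian of order $\alpha\in(1,2]$ and multiplicative space-time white noise $\sigma(u)\dot W$, where $\sigma$ has linear growth. On an interval where $\sigma$ is positive and H\"older of order $s>0$, we prove that the density of $u(t,x)$ equals $\sigma^{-\kappa_\alpha}$ times a function which is H\"older of every order below $s+\min(s,1)$. If $\alpha<2$ and $s\geq 3\frac{\alpha+1}{\alpha-1}$, we also need regularity bounds for $\sigma$ on the whole line. The exponent $\kappa_\alpha$ is explicit, with $\kappa_2\approx1.2026$. It lies strictly between the values $1$ and $2$ that correspond to pathwise and to It\^o equations. The local time of $t\mapsto u(t,x)$ factorizes with the same exponent, the regularity of the second factor being capped at $\frac{\alpha+1}{2(\alpha-1)}$. For sufficiently regular $\sigma$ we find the renormalized quadratic variation of the local time in the level variable. This gives consistent estimators of $\alpha$ and of the drift parameter from observations whose time order is unknown.
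\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 60J55, 60G22, 62M09.

\vskip0.2cm

{\bf Key Words and Phrases:} Stochastic heat equation, fractional Laplacian, regularity of densities, local time, speed measure, parameter estimation.

\section{Introduction}

This paper is about the equation
\begin{equation}\label{spde}
\frac{\partial u_\theta}{\partial t}(t,x)=-\theta(-\Delta)^{\frac\alpha2}u_\theta(t,x)+\sigma(u_\theta(t,x))\dot W(t,x),\qquad t\in[0,1],\ x\in\R,
\end{equation}
where $\alpha\in(1,2]$, $\theta>0$ and $W$ is a space-time white noise, and about the process $X_t=u_\theta(t,x)$ recorded at one spatial point. We put
$$H=\frac{\alpha-1}{2\alpha},\qquad s_\alpha=\frac{1-H}{2H}=\frac{\alpha+1}{2(\alpha-1)}.$$
For Lipschitz $\sigma$, Olivera and Tudor \cite{OT} showed that the renormalized quadratic variation of $X$ converges to a multiple of $\int_0^1\sigma^2(X_t)dt$, and they derived consistent estimators of $\alpha$ and $\theta$. Related limit theorems are in \cite{PoTr}, \cite{Chong} and \cite{LHY}. These results describe the increments of $X$, which are close to $\sigma(X_t)$ times those of a fractional Brownian motion $B^H$. We ask how $\sigma$ enters the distribution of the observed values themselves, that is, the law of $X_t$ and the occupation measure of $X$.

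The answer is classical in two other models. For an It\^o diffusion $dX=\sigma(X)dB$, the density of $X_t$ is $\sigma^{-2}$, the density of the speed measure, times a smoother function. For the pathwise equation $dX=\sigma(X)\circ dB^H$, solved by $X=F(B^H)$ with $F'=\sigma\circ F$, the factor is $\sigma^{-1}$. The process $X$ given by (\ref{spde}) is not a semimartingale, and no closed Fokker--Planck equation is available for it.

The literature on the law of $X_t$ treats the two ends of the regularity scale. For smooth $\sigma$, Malliavin calculus gives a smooth density under nondegeneracy conditions, see \cite{BP}, \cite{MN} and, for the fractional Laplacian, \cite{CHN}. For less regular $\sigma$ one knows absolute continuity (\cite{PZ}, \cite{FP}, \cite{BC}) and some Besov regularity in $L^1$ (\cite{SS}). We are not aware of an earlier proof that the density is continuous when $\sigma$ is only Lipschitz, or of a result deducing the regularity of $\sigma$ from that of the density. Local times of Gaussian processes are surveyed in \cite{GH}. For the nonlinear equation, the closest work is by Boufoussi and Nachit \cite{BN}. For $\alpha=2$ and smooth elliptic $\sigma$, they obtained a jointly continuous local time with Sobolev regularity of every order below $3/2$.

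We show that (\ref{spde}) has an analogue of the speed measure, with a new exponent. Let $G$ be the Green kernel for $\theta=1$ and define
\begin{equation}\label{kappa}
D(r,y)=\frac1{2\pi}\int_\R\frac{1-e^{-r|\xi|^\alpha}\cos(y\xi)}{|\xi|^\alpha}d\xi,
\qquad
\kappa_\alpha=\frac1H\int_\R\frac{G(1,y)^2}{D(1,y)}dy .
\end{equation}
Then $1<\kappa_\alpha<2^{2H}\leq\sqrt2$. Suppose that $\sigma$ has linear growth, and that it is positive and H\"older of order $s>0$ on an open interval $I$. Put $\beta=\min(s,1)$. We prove the following on $I$.
\begin{itemize}
\item The variable $X_t$ has a density $f_t$, and $\sigma^{\kappa_\alpha}f_t$ is H\"older of every order below $s+\beta$. Where $f_t>0$, the functions $f_t$ and $\sigma$ have exactly the same H\"older regularity. Moreover $f_t>0$ throughout $I$ if $\sigma$ lies between two positive constants on $\R$ (Theorem \ref{t1}). For $\alpha=2$ all orders are covered. For $\alpha<2$ the orders below $6s_\alpha$, a number larger than $9$, are covered, and the factorization extends to all orders under a global hypothesis on $\sigma$.
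\item The process $X$ has a jointly continuous local time $L_T(z)$, and $\sigma^{\kappa_\alpha}L_T$ is H\"older of every order below $\min(s+\beta,s_\alpha)$ (Theorem \ref{t2}).
\item If $s+\beta>s_\alpha$, then $\sigma^{\kappa_\alpha}L_1$ has an explicit renormalized quadratic variation in the level variable, and the exponent $s_\alpha$ is sharp (Theorem \ref{t3}).
\end{itemize}
For instance, under the Lipschitz assumption of \cite{OT}, a corner of $\sigma$ at a level $a\in I$ with $L_1(a)>0$ produces a corner of the local time of the observed path:
\begin{equation}\label{corner}
\frac{L_1'(a+)-L_1'(a-)}{L_1(a)}=-\kappa_\alpha\,\frac{\sigma'(a+)-\sigma'(a-)}{\sigma(a)} .
\end{equation}

The proof tests the law of $X_t$ against a function that oscillates at a small scale $\ell$ near a level $a$. As in \cite{PoTr}, \cite{FP} and \cite{OT}, we freeze the coefficient, but we compute the resulting error by an iteration modelled on Levi's parametrix method. The part of $\sigma$ which is smooth at the scale $\ell$ is negligible at every order of the iteration. The rough part gives a single leading term, and the weight $\sigma^{\kappa_\alpha}$ cancels it. We use neither Malliavin derivatives of $u$ nor uniqueness for (\ref{spde}). The passage to local times uses the dyadic martingale decomposition that underlies L\^e's stochastic sewing lemma \cite{Le}.

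Section 2 presents the solution, the exponent $\kappa_\alpha$ and the comparison with the linear equation. Section 3 contains the three theorems. In Section 4 we estimate the parameters from an unordered sample. Section 5, the Appendix, contains bounds on the Green kernel and the proof of the main estimate.

\section{Preliminaries}

\subsection{The solution}

The field $(t,y)\mapsto u_\theta(t,x+\theta^{1/\alpha}y)$ solves (\ref{spde}) with drift parameter $1$, coefficient $\theta^{-1/(2\alpha)}\sigma$ and another white noise. Until Section 4 we therefore take $\theta=1$ and $x=0$.

Throughout the paper, $\sigma$ is a Borel function with $|\sigma(z)|\leq C(1+|z|)$. The initial value is deterministic, bounded and H\"older of order $(\alpha-1)/2$. A solution is a predictable field with $\sup_{t,y}\E|u(t,y)|^k<\infty$ for all $k$ and
\begin{equation}\label{mild}
u(t,y)=\big(G(t,\cdot)*u(0,\cdot)\big)(y)+\int_0^t\int_\R G(t-t',y-y')\sigma(u(t',y'))W(dt',dy').
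\end{equation}
Here $W$ is a white noise with respect to a filtration $(\F_t)$, and the integral is that of Walsh \cite{Walsh}. For Lipschitz $\sigma$ there is a unique solution \cite{DD}. For other $\sigma$, our results hold for every solution. We write $\|\cdot\|_k$ for the norm of $L^k(\Omega)$. Burkholder's inequality gives
\begin{equation}\label{hol}
\|u(t,y)-u(t',y')\|_k\leq C_k\big(|t-t'|+|y-y'|^\alpha\big)^H .
\end{equation}
We take a continuous version and put $X_t=u(t,0)$.

For $s=n+\eta$, with $n\geq 0$ an integer and $\eta\in(0,1]$, we denote by $\Hol^s(I)$ the class of functions whose $n$th derivative is locally $\eta$-H\"older on $I$. Thus $\Hol^1$ means locally Lipschitz. We use two hypotheses, and we always write $\beta=\min(s,1)$.
\begin{itemize}
\item[(A)] $I$ is an open interval, $s>0$, $\sigma>0$ on $I$ and $\sigma\in\Hol^s(I)$.
\item[(B)] Either $\alpha=2$, or $s<6s_\alpha$, or $\sigma^2\in\Hol^s(\R)$ and its H\"older norm of order $s$ on $[-R,R]$ grows at most polynomially in $R$.
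\end{itemize}

For a function $\phi$ we put $\phi_\lambda=\lambda^{-1}\phi(\cdot/\lambda)$. The standard normal density is $\varphi$, and $P_v$ is convolution with the law $N(0,v)$. We call $\psi\neq0$ {\em admissible} if it is real and even and $\widehat\psi\in C_c^\infty(\R\setminus\{0\})$. We use the Littlewood--Paley characterization of H\"older spaces (see \cite[Chapter 2]{BCD}) in the following form. There is an admissible $\psi$ such that, if a finite measure $\mu$ satisfies
\begin{equation}\label{LP}
\|\psi_\ell*\mu\|_\infty\leq C\ell^\nu\qquad\mbox{for }\ell=2^{-j},\ j\geq0,
\end{equation}
with a noninteger $\nu>0$, then its Littlewood--Paley series converges uniformly to a density in $\Hol^\nu(\R)$. Conversely, a compactly supported $f\in\Hol^\nu(\R)$ satisfies $\|\psi_\ell*f\|_{L^2}=O(\ell^\nu)$ for every admissible $\psi$.

\subsection{The linear equation and the exponent $\kappa_\alpha$}

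For $p=(r_p,y_p)$ we put $|p|=|r_p|+|y_p|^\alpha$, and $o=(0,0)$. We set $G(p)=0$ if $r_p\leq0$. By Plancherel's identity, for $r_p\geq 0$,
$$D(p)=\int_{\R^2}\big(G(q)-G(q-p)\big)^2dq .$$
Thus $D$ is the variance of an increment of the linear solution started at time $-\infty$. By scaling, $D(r,r^{1/\alpha}y)=r^{2H}D(1,y)$ and $D(p)\asymp|p|^{2H}$. Note that $1/\alpha=1-2H\geq2H$.

\begin{lemma}\label{l1}
The image of the measure $G(p)^2dp$ under $D$ is $\frac{\kappa_\alpha}2$ times the Lebesgue measure on $(0,\infty)$. Consequently, for admissible $\psi$ and $c>0$,
\begin{equation}\label{magic}
\frac12\int G(p)^2\,(P_{cD(p)}\psi)''\,dp=-\frac{\kappa_\alpha}{2c}\,\psi .
\end{equation}
Moreover $1<\kappa_\alpha<2^{2H}$.
\end{lemma}
\pf Write $p=(r,r^{1/\alpha}y)$. Then
$$\int G(p)^21_{\{D(p)\leq v\}}dp=\int_\R G(1,y)^2\int_0^\infty r^{2H-1}1_{\{r^{2H}D(1,y)\leq v\}}dr\,dy=\frac{\kappa_\alpha}2v .$$
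This gives (\ref{magic}), because $\frac d{dv}P_{cv}\psi=\frac c2(P_{cv}\psi)''$.

Put $g=G(1,\cdot)$ and $d=D(1,\cdot)$. By Fourier transform, $H^{-1}\int g^2=D(2,0)=\int gd$, and $d$ is a positive multiple of $g*|\cdot|^{\alpha-1}$. Since $g$ is even and decreases with $|y|$, the function $d$ is even and increases with $|y|$. Let $m$ be the probability measure proportional to $g^2dy$, so that $\kappa_\alpha=D(2,0)\int d^{-1}dm$. Then $\kappa_\alpha<D(2,0)/D(1,0)=2^{2H}$. Chebyshev's association inequality gives $\int d\,dm\leq\int gd=D(2,0)$, and Jensen's inequality gives $\kappa_\alpha>1$. \qed

For $\alpha=2$, with $Z\sim N(0,1)$, the formula reads $\kappa_2=4\int_\R\varphi(y)^2(\E|y+Z|)^{-1}dy$. Numerical integration gives $\kappa_2\approx1.2026$.

\subsection{Comparison with the linear equation}

Assume (A). Fix a compact interval $K\subset I$, a level $a\in K$ and a time $t\in(0,1]$. Put $w=\sigma^2-\sigma^2(a)$. We count time backwards from $t$: for $0\leq r_p\leq t$ we write $u(p)=u(t-r_p,y_p)$, and $\E_r=\E[\,\cdot\,|\F_{t-r}]$. Let $\widetilde W$ be a white noise independent of $\F_1$, and define
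$$M^r(q)=\E_ru(q),\qquad Z^r(q)=\int_{0<r_p<r}G(p-q)\widetilde W(dp),\qquad U^r=M^r+\sigma(a)Z^r .$$
The field $U^r$ follows (\ref{mild}) until time $t-r$ and the linear equation afterwards. In particular $U^0=u$ and $U^{r_p}(p)=u(p)$. By (\ref{hol}) and Burkholder's inequality,
\begin{equation}\label{close}
\|U^r(q)-X_t\|_k+\|M^r(q)-X_t\|_k\leq C_k\min\big(1,(r+|q|)^H\big).
\end{equation}
If $|p|\leq r/2$, then
\begin{equation}\label{smooth}
\|M^r(p)-M^r(o)\|_k\leq C_k\frac{|p|^{2H}}{r^{H}},\qquad
0\leq D(p)-\Var\big(Z^r(p)-Z^r(o)\big)\leq C\frac{|p|^{4H}}{r^{2H}} .
\end{equation}
Indeed, with $q=(r,y)$, the first difference equals $\int(G(q-p)-G(q))(u(q)-X_t)dy$. The second equals $\int_{r_q>r}(G(q-p)-G(q))^2dq$. Both bounds follow from (\ref{G2}) and (\ref{G3}) in the Appendix.

Let $A(\zeta)$ be a function of finitely many values $\zeta(q)$ of a field $\zeta$. We put $\partial_pA=\sum_qG(p-q)\,\partial A/\partial\zeta(q)$.

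\begin{lemma}\label{l2}
Let $A$ be smooth, with derivatives of polynomial growth, and depend only on points with $r_q\leq r_0$. Then for $r_0\leq\tau\leq t$,
$$\E_\tau A(U^{r_0})=\E_\tau A(U^\tau)+\frac12\int_{r_0<r_p<\tau}\E_\tau\big[w(u(p))\,\partial_p^2A(U^{r_p})\big]dp .$$
\end{lemma}
\pf The function $F_r(\zeta)=\E A(\zeta+\sigma(a)Z^r)$ satisfies $\frac d{dr}F_r=\frac12\sigma^2(a)\int\partial^2_{(r,y)}F_r\,dy$ for $r>r_0$. As $r$ decreases, the $M^r(q)$ are continuous martingales. Their brackets grow at the rate $\int G(p-q)G(p-q')\sigma^2(u(p))dy$, where $p=(r,y)$. Apply It\^o's formula to $F_r(M^r)$ and take conditional expectations. \qed

From now on $\ell\in(0,1)$ is a small parameter. For $Y'>0$ we write $Y\prec Y'$ if
$$\|Y/Y'\|_k\leq C_{k,\eps}\,\ell^{-\eps}\qquad\mbox{for all }k\geq1\mbox{ and }\eps>0 .$$
The constants must be uniform in $t$, in $a\in K$, and in the points and scales that occur. Such bounds can be multiplied, and they can be integrated against deterministic weights by Minkowski's inequality. A variable is {\em negligible} if each of its moments is $O(\ell^k)$ for all $k$. For $\ell\leq\lambda\leq1$ and $m\geq1$, put
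$$\pi_{\lambda,m}=\lambda^{-1}\big(1+(X_t-a)^2/\lambda^2\big)^{-m}.$$
The notation $Y\prec\pi_\lambda$ means that $Y\prec\pi_{\lambda,m}$ for every $m$. Three rules follow from the definitions.
\begin{itemize}
\item[(R1)] If $\xi\prec1$ and $\eps>0$, then $(|\xi|-\ell^{-\eps})_+$ is negligible. A negligible variable is $\prec\ell^k\pi_\lambda$ for all $k$.
\item[(R2)] If $X'-X_t\prec\lambda$, then replacing $X_t$ by $X'$ in $\pi_{\lambda,m}$, or conversely, costs a factor $\prec1$. In particular $\phi_\ell(X'-a)\prec(\lambda/\ell)\pi_\lambda$ for a Schwartz function $\phi$.
\item[(R3)] A bound $Y\prec\pi_\lambda$ persists if $Y$ is multiplied by a power of $1+|X_t-a|/\lambda$.
\end{itemize}
Since $|w(z)|\leq C|z-a|^\beta(1+z^2)$, we also have
\begin{equation}\label{w}
w(u(q))\prec|X_t-a|^\beta+|q|^{H\beta}.
\end{equation}

We first apply Lemma \ref{l2} to a function of one value. Let $\phi$ be $\varphi$ or $(1+z^2)^{-m-1}$, and put $\lambda_r=\max(\lambda,r^H)$. For $j=0,2$,
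\begin{equation}\label{conv}
\Big|\frac{d^j}{dz^j}\E\,\phi_\lambda\big(z+\sigma(a)Z^r(o)\big)\Big|\leq C\lambda_r^{-1-j}\big(1+z^2/\lambda_r^2\big)^{-m-1}.
\end{equation}
To see this, differentiate $\phi_\lambda$ if $r^H\leq\lambda$ and the Gaussian kernel otherwise. Lemma \ref{l2}, (\ref{w}), (\ref{conv}) and (\ref{G1}) give variables $\xi_r\prec1$ such that
\begin{equation}\label{first}
\big|\E_\tau\phi_\lambda(X_t-a)-\E_\tau\phi_\lambda(U^\tau(o)-a)\big|\leq\int_0^\tau r^{H\beta-1}\,\E_\tau[\xi_r\pi_{\lambda_r,m}]\,dr .
\end{equation}
Here we used $r^{2H-1}\lambda_r^{\beta-2}\leq r^{H\beta-1}$.

\begin{lemma}\label{l3}
\begin{enumerate}
\item If $Y\prec\pi_\lambda$, $\ell\leq\lambda\leq\tau^H$ and $\tau\leq t$, then $\E_\tau Y\prec\pi_{\tau^H}$.
\item If $Y_t\prec\pi_\lambda$ uniformly in $t$, then $\int_0^1|Y_t|dt\prec1$.
\end{enumerate}
\end{lemma}
\pf 1. Fix $\eta>0$ and suppose first that $\tau\leq\ell^\eta$. Let $\mathcal S(d)$ be the following statement: for every $m$ there is $m'\geq m$ such that $\E_\tau\pi_{\lambda,m'}\prec\ell^{-d}\pi_{\tau^H,m}$, uniformly in $\lambda\in[\ell,\tau^H]$. We have $\pi_{\lambda,m}\leq\ell^{-1}\pi_{\tau^H,m}$, so (R2) with $X'=X_{t-\tau}$ proves $\mathcal S(1)$. If $\mathcal S(d)$ holds, then (\ref{conv}), (\ref{first}) and (R1) give
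$$\E_\tau\pi_{\lambda,m'+1}\prec\big(1+\tau^{H\beta}\ell^{-d}\big)\pi_{\tau^H,m}.$$
This is $\mathcal S((d-\eta H\beta)_+)$. After finitely many steps we reach $\mathcal S(0)$, which is the claim by (R1).

If $\tau>\ell^\eta$, put $\tau'=\max(\ell^\eta,\lambda^{1/H})$. Then $\E_{\tau'}Y\prec\pi_{\tau'^H}$, by the first case or by (R2). Hence $\E_{\tau'}Y\prec\ell^{-\eta H}\pi_{\tau^H}$, and (R2) gives the same bound for $\E_\tau Y$. Since $\eta$ is arbitrary, point 1 follows.

2. By (R1) it suffices to treat $Y_t=\pi_{\lambda,1}$. For $t'<t$ we have $\E[Y_t|\F_{t'}]\prec(t-t')^{-H}$, by point 1 or by the bound $Y_t\leq1/\lambda$. Successive conditioning and (R1) give, for $0=t_0<t_1<\dots<t_n$,
$$\E[Y_{t_1}\cdots Y_{t_n}]\leq C\ell^{-\eps}\prod_{i=1}^n(t_i-t_{i-1})^{-H}.$$
Integrating this bounds the $n$th moment of $\int_0^1Y_tdt$. \qed

We also need the following inequality. If $V_t$ is adapted and $\E[V_t|\F_{t-\tau}]=0$ for $t\in[\tau,T]$, then for $k\geq2$,
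\begin{equation}\label{burk}
\Big\|\int_\tau^TV_tdt\Big\|_k\leq C_k\,\tau^{1/2}\Big\|\Big(\int_\tau^TV_t^2dt\Big)^{1/2}\Big\|_k .
\end{equation}
Indeed, the integrals over $[j\tau,(j+1)\tau]\cap[\tau,T]$ are martingale differences for even $j$, and also for odd $j$. One then applies the Burkholder and Cauchy--Schwarz inequalities.

\section{The density and the local time of the solution}

\subsection{The main estimate}

Let $\chi\in C_c^\infty(I)$ and let $\psi$ be admissible. We choose $K$ so that its interior contains the support of $\chi$. We consider the two cases
\begin{equation}\label{cases}
(b,\gamma)=(\kappa_\alpha,\beta)\qquad\mbox{and}\qquad(b,\gamma)=(0,0),
\end{equation}
and we put
$$\Theta=\chi\sigma^b,\qquad g_a(z)=\Theta(z)\psi_\ell(z-a).$$
For $a\notin K$ we have $\sup_z|g_a(z)|\leq C_k\ell^k(1+a^2)^{-1}$ for all $k$, so these levels play no role.

\begin{prop}\label{p1}
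Assume (A) and (B). For every $k$, uniformly in $a\in K$ and $\ell^{1/H}\leq\tau\leq t\leq1$,
$$\E\big[g_a(X_t)\,\big|\,\F_{t-\tau}\big]\prec\Big[(\ell\tau^{-H})^k+\ell^s(\ell\tau^{-H})^\gamma\Big]\pi_{\tau^H}.$$
\end{prop}
\pf See Section \ref{s53}. \qed

Thus the weight $\sigma^{\kappa_\alpha}$ improves the order of the bound from $\ell^s$ to $\ell^{s+\beta}$.

\subsection{The density}

\begin{theorem}\label{t1}
Assume (A) and (B), and let $t\in(0,1]$.
\begin{enumerate}
\item The law of $X_t$ has a density $f_t\in\Hol^s(I)$ on $I$, and
$$\sigma^{\kappa_\alpha}f_t\in\Hol^\nu(I)\qquad\mbox{for every }\nu<s+\min(s,1).$$
\item Let $J\subset I$ be an open interval on which $f_t>0$. Let $\nu>0$, with $\nu<6s_\alpha$ if $\alpha<2$. Then $f_t\in\Hol^\nu(J)$ if and only if $\sigma\in\Hol^\nu(J)$.
\item If $0<\inf_\R\sigma\leq\sup_\R\sigma<\infty$, then $f_t>0$ everywhere on $I$.
\end{enumerate}
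\end{theorem}
\pf 1. Take $b=\kappa_\alpha$ and $\tau=t$ in Proposition \ref{p1}. We get $\sup_a|\E g_a(X_t)|\leq C\ell^\nu$ for every $\nu<s+\beta$. This is (\ref{LP}) for the measure $\Theta(z)P(X_t\in dz)$. Since $\chi$ is arbitrary and $\sigma^{-\kappa_\alpha}\in\Hol^s(I)$, point 1 follows.

2. One implication is point 1 applied on $J$. Conversely, let $f_t\in\Hol^\nu(J)$ and suppose that $\sigma\in\Hol^{s'}(J)$ for some $s'<\nu$. By point 1, the function $\sigma=(\sigma^{\kappa_\alpha}f_t/f_t)^{1/\kappa_\alpha}$ is H\"older on $J$ of order $\min(\nu,s'+\frac12\min(s',1))$. Finitely many repetitions give $\sigma\in\Hol^\nu(J)$.

3. Suppose that $f_t(a)=0$. We first show that, for every $\nu\geq0$,
\begin{equation}\label{van}
P(|X_t-a|\leq\delta)\leq C_\nu\delta^{1+\nu},\qquad\delta>0 .
\end{equation}
For $\nu=0$ this follows from point 1. Assume it for some $\nu$. Then $\E\pi_{\lambda,m}\leq C\lambda^\nu$ for large $m$. For small $\delta$ put
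$$\tau=\delta^{1/H},\qquad\ell=\delta^{(\nu+1)/\beta},\qquad v^2=\sigma^2(a)\Var Z^\tau(o)\asymp\delta^2,\qquad M=M^\tau(o)-a .$$
By (\ref{first}) and (R1), for $\ell\leq\lambda\leq\delta$,
\begin{equation}\label{pos}
\big|\E\varphi_\lambda(X_t-a)-\E\varphi_{\sqrt{\lambda^2+v^2}}(M)\big|\leq C\delta^{\nu+3\beta/4}.
\end{equation}
Since $f_t\in\Hol^\beta(I)$ vanishes at $a$, we have $\E\varphi_\ell(X_t-a)\leq C\ell^\beta=C\delta^{\nu+1}$. So (\ref{pos}) with $\lambda=\ell$ gives $\E\exp(-M^2/(2v^2))\leq C\delta^{1+\nu+3\beta/4}$. By Jensen's inequality, for a small fixed $\eta>0$,
$$\E\exp\Big(-\frac{M^2}{2(1+\eta)v^2}\Big)\leq C\delta^{1+\nu+\beta/2}.$$
Now (\ref{pos}) with $\lambda=\eta^{1/2}v$ yields (\ref{van}) with $\nu+\beta/2$ in place of $\nu$. This proves (\ref{van}) for all $\nu$.

We contradict (\ref{van}) with a barrier of Krylov--Safonov type. Choose $\Lambda>0$ such that $(M^t(o)-a)^2\leq\Lambda t^{2H}/2$. Put
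$$v_r=r^{2H}+\delta^2,\qquad y_r=\frac{(M^r(o)-a)^2}{\Lambda v_r},\qquad B_r=v_r^{-k}(1-y_r)_+^3 .$$
Let $r$ decrease from $t$ to $0$. With respect to the clock $-v_r$, the bracket of $M^r(o)$ has a derivative $\varrho_r$ lying between two positive constants. By It\^o's formula, the drift of $B$ in this clock is
$$v^{-k-1}(1-y)_+\Big[k(1-y)^2-3y(1-y)+\frac{\varrho}{\Lambda}\big(12y-3(1-y)\big)\Big].$$
The square bracket is positive for $y$ near $1$, whatever $k\geq0$. It is positive on the rest of $[0,1]$ once $k$ is large, independently of $\delta$. For such $k$,
$$\delta^{-2k}P\big(|X_t-a|\leq\Lambda^{1/2}\delta\big)\geq\E B_0\geq B_t\geq c>0$$
for all $\delta\leq1$. This contradicts (\ref{van}). \qed

\subsection{The local time}

A local time on $I$ is a function $L_T(z)$ such that $\int_0^Tg(X_t)dt=\int_Ig(z)L_T(z)dz$ for all $T\in[0,1]$ and all bounded Borel $g$ vanishing outside $I$.

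\begin{theorem}\label{t2}
Assume (A). Almost surely, $X$ has a local time which is continuous on $[0,1]\times I$, and the following hold for all $T$.
\begin{enumerate}
\item $\sigma^{\kappa_\alpha}L_T\in\Hol^\nu(I)$ for every $\nu<\min(s+\beta,s_\alpha)$.
\item If $0<\nu<s_\alpha$ and $J\subset I$ is an open interval on which $L_T>0$, then $L_T\in\Hol^\nu(J)$ if and only if $\sigma\in\Hol^\nu(J)$.
\end{enumerate}
\end{theorem}
\pf We may replace $s$ by $\min(s,2s_\alpha)$, so (B) holds. In either case of (\ref{cases}), put $\bar s=s+\gamma$ and
$$Y_t^\tau=\E[g_a(X_t)|\F_{t-\tau}],\qquad\I_T^\tau(a)=\int_\tau^{T\vee\tau}Y_t^\tau dt,\qquad\I_T(a)=\int_0^Tg_a(X_t)dt .$$
Let $\tau\geq\tau_0:=\ell^{1/H}$. Proposition \ref{p1} gives $Y_t^\tau\prec(\ell\tau^{-H})^{\bar s}\pi_{\tau^H}$. The difference $\I_T^\tau-\I_T^{2\tau}$ is the sum of an integral of $Y_t^\tau$ over at most $[\tau,2\tau]$ and an integral of $Y_t^\tau-Y_t^{2\tau}$. We bound the first directly. For the second we use (\ref{burk}) with lag $2\tau$ and point 2 of Lemma \ref{l3}. This gives
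$$\I_T^\tau-\I_T^{2\tau}\prec(\ell\tau^{-H})^{\bar s}\big(\tau^{1-H}+\tau^{(1-H)/2}\big)\leq2(\ell\tau^{-H})^{\bar s}\tau^{Hs_\alpha}.$$
In the same way $\I_T-\I_T^{\tau_0}\prec\ell^{s_\alpha}$. Since $\I_T^\tau=0$ for $\tau\geq1$, summation over dyadic lags yields, uniformly in $T$ and $a$,
\begin{equation}\label{sew}
\I_T^\tau\prec\ell^{s_\alpha}(\ell\tau^{-H})^{\bar s-s_\alpha}+\ell^{\bar s},\qquad\I_T\prec\ell^{\min(\bar s,s_\alpha)}.
\end{equation}
The function $(T,a)\mapsto\I_T(a)$ is Lipschitz with constant $C\ell^{-2}$. A grid of polynomial size in $1/\ell$ therefore gives the same bound for $\sup_{T,a}|\I_T(a)|$.

Take $b=\kappa_\alpha$ and $\nu<\min(s+\beta,s_\alpha)$. By the Borel--Cantelli lemma, (\ref{LP}) holds almost surely, uniformly in $T$, for $\Theta$ times the occupation measure of $[0,T]$. The Littlewood--Paley series converges uniformly in $(T,z)$ and its terms are jointly continuous. A countable family of cutoffs $\chi$ gives the local time and point 1.

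Point 1 holds simultaneously for all subintervals with rational endpoints and all rational orders for which (A) is satisfied. If $\sigma\in\Hol^\nu(J)$, choose a rational $s'<\nu$ with $s'+\min(s',1)>\nu$ to get $L_T\in\Hol^\nu(J)$. The converse follows by the iteration used for point 2 of Theorem \ref{t1}. \qed

If $s=1$, then $\sigma^{\kappa_\alpha}L_1$ is continuously differentiable, because $s_\alpha\geq3/2$. This proves (\ref{corner}) at every $a\in I$ where $L_1(a)>0$ and $\sigma$ has one-sided derivatives.

\subsection{The quadratic variation of the local time}

Put $\Psi=\psi*\psi$. The quadratic variation of $\Theta L_1$ at the scale $\ell$ is
\begin{equation}\label{V}
V_\ell(\Theta)=\int_\R\big(\psi_\ell*(\Theta L_1)\big)^2(a)\,da=\int_0^1\int_0^1\Theta(X_t)\Theta(X_{t'})\Psi_\ell(X_t-X_{t'})\,dt\,dt' .
\end{equation}
The next result is an analogue of the formula of Bouleau and Yor \cite{BY} and Perkins \cite{Per} for Brownian local time. For fractional Brownian motion with $H>1/3$, fluctuations of this order at a fixed level were identified in \cite{HNX}.

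\begin{theorem}\label{t3}
Assume (A). Let $\Theta=\chi\sigma^{\kappa_\alpha}$ and $s+\beta>s_\alpha$, or let $\Theta=\chi$ and $s>s_\alpha$. Then, in $L^2(\Omega)$,
$$\ell^{-2s_\alpha}V_\ell(\Theta)\to_{\ell\to0}c_{\alpha,\psi}\int_0^1\big(\Theta^2\sigma^{-1/H}\big)(X_t)\,dt,$$
where
$$c_{\alpha,\psi}=\frac1\pi\,\Gamma\Big(1+\frac1{2H}\Big)\Big(\frac2{D(1,0)}\Big)^{\frac1{2H}}\int_\R|\widehat\psi(\xi)|^2|\xi|^{-1/H}d\xi,\qquad \widehat\psi(\xi)=\int_\R e^{iz\xi}\psi(z)dz .$$
\end{theorem}
\pf We keep the notation of the previous proof, so $\bar s>s_\alpha$. Put
$$\eps=\beta/16,\qquad\tau=\ell^{1/H-\eps},\qquad\rho^H=\ell^{1-\beta/4}.$$
Then $\tau/\ell=\ell^{2s_\alpha-\eps}$ and $\tau/\rho\to0$. We call an error small if it is $o(\ell^{2s_\alpha})$ in $L^2(\Omega)$.

{\em Step 1: reduction to nearby times.} Let $R_t=g_a(X_t)-Y_t^\tau$ and $J_T=\int_\tau^{T\vee\tau}R_tdt$. Then $\I_T-J_T=\I_{T\wedge\tau}+\I_T^\tau$. By (\ref{sew}), this difference is $\prec\ell^{s_\alpha+c}$ for some $c>0$, and $J_T\prec\ell^{s_\alpha}$. Up to a small error, $V_\ell(\Theta)$ therefore equals
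$$\int_KJ_1^2\,da=2\int_\tau^1\int_KR_tJ_{t-\tau}\,da\,dt+2\int_\tau^1\int_KR_t(J_t-J_{t-\tau})\,da\,dt .$$
In the first term, the inner integral is centered given $\F_{t-\tau}$. It is $\prec\ell^{s_\alpha}$ by (R1), since $\int|R_t|da\leq C$ and $|R_t|\leq C/\ell$. By (\ref{burk}), this term is $\prec\tau^{1/2}\ell^{s_\alpha}=\ell^{2s_\alpha+(1-\eps)/2}$, which is small.

In the second term we replace each $R$ by $g_a(X)$. Proposition \ref{p1} with a large $k$ gives $\int_K|Y_t^\tau|da\prec\ell^s$. The error is thus $\prec\ell^s\tau/\ell$, which is small. The times $t\leq\rho$ contribute at most $C\rho\tau/\ell$. We are left with
\begin{equation}\label{near}
2\int_\rho^1\int_0^\tau\Theta(X_t)\Theta(X_{t-r})\Psi_\ell(X_t-X_{t-r})\,dr\,dt .
\end{equation}

{\em Step 2: freezing.} Replacing both factors $\Theta$ by $\Theta(X_{t-\rho})$ costs $O(\rho^{H\beta}\tau/\ell)$. For $r\leq\tau$ define
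$$B_{t,r}=\int_{t-\rho}^t\int_\R\big(G(t-t',y)-G(t-r-t',y)\big)W(dt',dy).$$
We split (\ref{mild}) at time $t-\rho$. We use (\ref{smooth}) for the earlier part, and Burkholder's inequality with (\ref{hol}) and (\ref{G1}) for the later part. This gives
$$\big\|1_{\{X_{t-\rho}\in K\}}\big(X_t-X_{t-r}-\sigma(X_{t-\rho})B_{t,r}\big)\big\|_2\leq C\big(\tau^{2H}\rho^{-H}+\rho^{H(1+\beta)}\big)\leq C\ell^{1+\beta/4-\eps}.$$
The Lipschitz constant of $\Psi_\ell$ is $C\ell^{-2}$. Hence (\ref{near}) differs by a small error from $\int_\rho^1F_tdt$, where
$$F_t=2\,\Theta^2(X_{t-\rho})\int_0^\tau\Psi_\ell\big(\sigma(X_{t-\rho})B_{t,r}\big)dr .$$
Since $|F_t|\leq C\tau/\ell$, inequality (\ref{burk}) allows us to replace $F_t$ by $\E[F_t|\F_{t-\rho}]$, with the small error $O(\rho^{1/2}\tau/\ell)$.

{\em Step 3: the limit.} The variable $B_{t,r}$ is Gaussian and independent of $\F_{t-\rho}$. By (\ref{smooth}), its variance is $D(1,0)r^{2H}(1+o(1))$, uniformly in $r\leq\tau$. With $z=X_{t-\rho}$, Fourier inversion and scaling give
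$$\ell^{-2s_\alpha}\E[F_t|\F_{t-\rho}]=\frac{\Theta^2(z)}\pi\int_\R|\widehat\psi(\xi)|^2\int_0^{\ell^{-\eps}}e^{-\frac12\sigma^2(z)D(1,0)\xi^2r^{2H}(1+o(1))}dr\,d\xi .$$
This equals $c_{\alpha,\psi}(\Theta^2\sigma^{-1/H})(z)+o(1)$, uniformly in $z$. Integration in $t$ ends the proof. \qed

\begin{remark}
\begin{enumerate}
\item The exponent $s_\alpha$ is sharp. In either case of Theorem \ref{t3}, almost surely $\sigma^bL_1\notin\Hol^\nu(J)$ for every $\nu>s_\alpha$ and every open $J\subset I$ on which $L_1\not\equiv0$. Otherwise $V_\ell(\Theta)=O(\ell^{2\nu})$ for some $\chi$ in a fixed countable family, while the limit in Theorem \ref{t3} is positive.
\item No other power of $\sigma$ can replace $\kappa_\alpha$ in Theorem \ref{t1}. If $f_t>0$ on $J$ and $\sigma\notin\Hol^\nu(J)$ for some $\nu<s+\beta$, then point 1 of that theorem shows that $\sigma^cf_t\notin\Hol^\nu(J)$ for every $c\neq\kappa_\alpha$.
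\item For $\alpha=2$, only the linear growth of $\sigma$ is used outside $I$. For example, for the Wright--Fisher coefficient $\sigma(z)=\sqrt{(z(1-z))_+}$, the law of $X_t$ has a $C^\infty$ density on $(0,1)$.
\item For $\alpha<2$, hypothesis (B) comes from the polynomial tails of $G$. We do not know whether it can be removed, or whether the gain $\min(s,1)$ is optimal.
\end{enumerate}
\end{remark}

\section{Application to parameter estimation}

We return to (\ref{spde}) with arbitrary $\theta>0$ and $x\in\R$. As in \cite{OT}, the data are the values $X_i:=u_\theta(i/N,x)$, $1\leq i\leq N$. We suppose that their order is unknown, so that no increment can be formed. All the statistics below are symmetric functions of the sample.

\subsection{The variation for the parametrized equation}

Choose $\ell_N\to0$ with $\log\ell_N/\log N\to0$, and define
$$V_{N,\ell}(\Theta)=\frac1{N^2}\sum_{i,j=1}^N\Theta(X_i)\Theta(X_j)\Psi_\ell(X_i-X_j).$$
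By (\ref{hol}) and (\ref{V}), $\E|V_{N,\ell}(\Theta)-V_\ell(\Theta)|\leq C\ell^{-2}N^{-H\beta}$. For $\ell=\ell_N$ this is smaller than every power of $\ell_N$. Under the assumptions of Theorem \ref{t3}, the scaling of Section 2.1 then gives
\begin{equation}\label{VN}
\ell_N^{-2s_\alpha}V_{N,\ell_N}(\Theta)\to_{N\to\infty}c_{\alpha,\psi}\,\theta^{\frac1{\alpha-1}}\int_0^1\big(\Theta^2\sigma^{-\frac{2\alpha}{\alpha-1}}\big)(u_\theta(t,x))\,dt\quad\mbox{in }L^1(\Omega).
\end{equation}
The powers of $\theta$ and $\sigma$ are the opposites of those in the temporal $\frac{2\alpha}{\alpha-1}$-variation of \cite{OT}. The limit is positive on the event $\Omega_\chi$ that the path visits $\{\chi\neq0\}$. This event has probability one if $\chi(u_\theta(0,x))\neq0$.

\subsection{Estimation of $\alpha$, of the drift parameter and of a corner of $\sigma$}

Put $\varrho_N=\log_2\big(V_{N,2\ell_N}(\chi)/V_{N,\ell_N}(\chi)\big)$ and $\Theta=\chi\sigma^{\kappa_\alpha}$. Define
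$$\widehat\alpha_N=\frac{\varrho_N+1}{\varrho_N-1},\qquad
\widehat\theta_N=\left(\frac{\ell_N^{-2s_\alpha}V_{N,\ell_N}(\Theta)}{c_{\alpha,\psi}\frac1N\sum_i(\Theta^2\sigma^{-1/H})(X_i)}\right)^{\alpha-1},$$
$$\widehat\jmath_N(a)=-\frac{\sqrt{2\pi}\sum_i\varphi''((X_i-a)/\ell_N)}{\ell_N\sum_i\varphi((X_i-a)/\ell_N)} .$$
The statistics $\widehat\alpha_N$ and $\widehat\jmath_N$ involve none of $\alpha$, $\theta$, $\sigma$. The estimator $\widehat\theta_N$ requires $\alpha$ and $\sigma$ to be known, as do the drift estimators of \cite{OT}.

\begin{prop}
Assume (A). The following limits hold in probability.
\begin{enumerate}
\item If $s>s_\alpha$, then $\widehat\alpha_N\to\alpha$ on $\Omega_\chi$.
\item If $s+\beta>s_\alpha$, then $\widehat\theta_N\to\theta$ on $\Omega_\chi$. This covers Lipschitz coefficients when $\alpha>5/3$.
\item If $s=1$ and $\sigma$ has one-sided derivatives at $a\in I$, then for every $\alpha\in(1,2]$,
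$$\widehat\jmath_N(a)\to\kappa_\alpha\frac{\sigma'(a+)-\sigma'(a-)}{\sigma(a)}\quad\mbox{on }\{L_1(a)>0\}.$$
\end{enumerate}
\end{prop}
\pf Applying (\ref{VN}) to $\ell_N$ and to $2\ell_N$ gives $\varrho_N\to2s_\alpha=\frac{\alpha+1}{\alpha-1}$, which proves point 1. Point 2 follows from (\ref{VN}) and the convergence of Riemann sums.

In point 3, the averages over $i$ may be replaced by time integrals, as above. The levels outside a neighborhood of $a$ contribute less than any power of $\ell_N$. By Theorem \ref{t2}, $L_1$ is Lipschitz near $a$ and has one-sided derivatives at $a$. We have $\int\varphi''=\int z\varphi''=0$ and $\int_0^\infty z\varphi''=(2\pi)^{-1/2}$. By dominated convergence, $\widehat\jmath_N(a)$ tends to $-(L_1'(a+)-L_1'(a-))/L_1(a)$. We conclude by (\ref{corner}). \qed

\section{Appendix}

\subsection{Properties of the Green kernel}

For $r>0$, the function $G(r,\cdot)$ has Fourier transform $e^{-r|\xi|^\alpha}$, and $G(r,y)=r^{-1/\alpha}G(1,r^{-1/\alpha}y)$. It is a mixture of centered Gaussian densities, and $G(1,y)\leq C(1+|y|)^{-1-\alpha}$ (see \cite{BG}). Below $q=(r,y)$. By scaling,
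\begin{equation}\label{G1}
\int_\R G(q)^2|q|^\nu dy\leq C_\nu r^{2H-1+\nu}\qquad\mbox{for }0\leq\nu<3-2H,
\end{equation}
and for all $\nu\geq0$ if $\alpha=2$.

Since $\alpha>1$, the functions $\xi e^{-|\xi|^\alpha}$ and $|\xi|^\alpha e^{-|\xi|^\alpha}$ have two integrable derivatives. Hence both first derivatives of $G$ at $(1,y)$ are $O((1+|y|)^{-2})$. Put $\overline G(q)=r^{-1/\alpha}(1+r^{-1/\alpha}|y|)^{-2}$. Then $G\leq C\overline G$, and the mean value theorem gives
\begin{equation}\label{G2}
|G(q-p)-G(q)|\leq C(|p|/r)^{1/\alpha}\,\overline G(q)\qquad\mbox{if }|p|\leq r/2 .
\end{equation}
Finally, since $\alpha H\leq1/2$, for $0\leq\nu\leq H$ we have
\begin{equation}\label{G3}
\int_\R\overline G(q)|q|^\nu dy\leq Cr^\nu,\qquad\int_\R\overline G(q)^2|q|^\nu dy\leq Cr^{2H-1+\nu}.
\end{equation}

\subsection{Functions of two values of the solution}

We use the notation of Section 2.3. The next lemma shows that, to leading order, a function of two nearby values acts only through a number $\mu$ computed from the linear equation.

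\begin{lemma}\label{l4}
Assume (A). Let $\phi$ be a Schwartz function. Let $h$ be smooth with bounded derivatives, $|h|\leq1$ and $|h'|+|h''|\leq\ell^{-C_0}$ for a fixed $C_0$. For a point $p$, possibly $p=o$, put
$$R=\ell^{1/H}+|p|,\qquad\mu=\int_\R\phi_\ell(z-a)\,(P_{\sigma^2(a)D(p)}h)(z)\,dz .$$
Then for $\max(r_p,\ell^{1/H})\leq\tau\leq t$,
$$\E_\tau\big[\phi_\ell(U^{r_p}(o)-a)\,h(u(p))\big]-\mu\,\E_\tau\varphi_\ell(X_t-a)\prec(R^H/\ell)^4(\ell\tau^{-H})^\beta\pi_{\tau^H}.$$
\end{lemma}
\pf Put
$$F_r(\zeta)=\E\Big[\phi_\ell\big(\zeta(o)+\sigma(a)Z^r(o)-a\big)\,h\big(\zeta(p)+\sigma(a)Z^r(p)\big)\Big],$$
$$F_r^0(\zeta)=\mu\,\E\varphi_\ell\big(\zeta(o)+\sigma(a)Z^r(o)-a\big).$$
We apply Lemma \ref{l2} twice, with $r_0=r_p$ and with $r_0=0$. Writing $r=r_q$, the quantity to be estimated is
\begin{equation}\label{two}
(F_\tau-F_\tau^0)(M^\tau)+\frac12\int_{0<r<\tau}\E_\tau\Big[w(u(q))\,\partial_q^2\big(1_{\{r>r_p\}}F_r-F_r^0\big)(M^r)\Big]dq .
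\end{equation}
Let $C_1\geq2$ be a large constant and $R_1=\min(C_1R,\tau)$. Note that $|\mu|\leq C$.

{\em The range $r\leq R_1$.} A derivative in $\zeta(o)$ falls on $\phi_\ell$ or $\varphi_\ell$ and costs $\ell^{-1}$. For $r>r_p$ put $c=\Cov(Z^r(o),Z^r(p))/\Var Z^r(p)$. The variable $Z^{r_p}(o)$ is independent of $Z^r(p)$, and
$$\Var\big(Z^r(o)-Z^{r_p}(o)\big)=C(r^{2H}-r_p^{2H})\leq C(r-r_p)^{2H}=\Var Z^r(p),$$
with the same constant $C$. Hence $|c|\leq1$. By Gaussian integration by parts, a derivative of $F_r$ in the direction $(c,1)$ costs $(r-r_p)^{-H}$ and a factor $\prec1$. Alternatively, a derivative in $\zeta(p)$ may fall on $h$. When $p=o$ we treat the two arguments of $F_r$ as separate variables. By (R2) we obtain
$$\partial_q^2F_r(M^r)\prec\Big[\frac{G(q)^2+G(q-p)^2}{\ell^2}+G(q-p)^2\min\big((r-r_p)^{-2H},\ell^{-2C_0}\big)\Big]\frac{R^H}\ell\,\pi_{R_1^H}.$$
The function $F_r^0$ satisfies this bound with $G(q)^2/\ell^2$ in the bracket. We multiply by (\ref{w}) and integrate by (\ref{G1}), using $|q|\leq C(R+|q-p|)$. The term with the minimum produces only a logarithm of $\ell$. By Lemma \ref{l3}, this range contributes
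$$\prec(R^H/\ell)^3R^{H\beta}\pi_{\tau^H}\leq(R^H/\ell)^4\ell^\beta\pi_{\tau^H}.$$
If $\tau\leq C_1R$, the first term of (\ref{two}) is $\prec(\tau^H/\ell)\pi_{\tau^H}\leq C(R^H/\ell)^2\ell\tau^{-H}\pi_{\tau^H}$, and the proof is complete.

{\em The range $C_1R<r\leq\tau$.} Let $p\neq o$. We use the coordinates $x=\zeta(o)$ and $\xi=\zeta(p)-\zeta(o)$. Put $v^2=\sigma^2(a)\Var Z^r(o)\asymp r^{2H}$ and $d^2=\sigma^2(a)D(p)\asymp|p|^{2H}$. Then
$$F_r=\int_{\R^2}\phi_\ell(z-a)\,h(z+\eta)\,\frac1{vd}\,n_\Sigma\Big(\frac{z-x}v,\frac{\eta-\xi}d\Big)dz\,d\eta,$$
where $n_\Sigma$ is the centered Gaussian density whose covariance $\Sigma$ is that of the vector $\sigma(a)\big(Z^r(o)/v,\,(Z^r(p)-Z^r(o))/d\big)$. We have
$$2\Cov\big(Z^r(o),Z^r(p)-Z^r(o)\big)=\Var Z^r(p)-\Var Z^r(o)-\Var\big(Z^r(p)-Z^r(o)\big)=O(|p|^{2H}).$$
Together with (\ref{smooth}), this gives $\Sigma=\mathrm{Id}+O((R/r)^H)$. We choose $C_1$ so that $\|\Sigma-\mathrm{Id}\|\leq1/2$. Differentiating $n_\Sigma$, we find at $\zeta=M^r$, for $j+k\leq2$,
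\begin{equation}\label{d1}
\partial_x^j\partial_\xi^kF_r\prec r^{-jH}|p|^{-kH}\pi_{r^H}.
\end{equation}
In the factor $n_\Sigma$ we now replace $\Sigma$ by $\mathrm{Id}$, $z$ by $a$ and $\xi$ by $0$. This turns $F_r$ into $\mu\varphi_v(a-x)$. By the mean value theorem, the three replacements have relative costs $(R/r)^H$, $\ell/v$ and $|\xi|/d$. At $\zeta=M^r$ all three are $\prec(R/r)^H$, by (\ref{smooth}). The replacement of $z$ by $a$ turns $F_r^0$ into the same function $\mu\varphi_v(a-x)$. The argument applies equally to derivatives in $x$. Hence, at $\zeta=M^r$ and for $j\leq2$,
\begin{equation}\label{d2}
\partial_x^j(F_r-F_r^0)\prec r^{-jH}(R/r)^H\pi_{r^H}.
\end{equation}
If $p=o$, the variables $\xi$ and $\eta$ are absent and (\ref{d2}) holds for the same reason.

We have $\partial_q=G(q)\partial_x+(G(q-p)-G(q))\partial_\xi$. By (\ref{G2}) and $1/\alpha\geq2H$,
$$|p|^{-H}|G(q-p)-G(q)|\leq Cr^{-H}(R/r)^H\,\overline G(q).$$
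So (\ref{d1}) and (\ref{d2}) give
$$\partial_q^2(F_r-F_r^0)(M^r)\prec r^{-2H}(R/r)^H\,\overline G(q)^2\pi_{r^H}.$$
By (\ref{w}), (\ref{G3}) and Lemma \ref{l3}, this range contributes
$$\prec\pi_{\tau^H}\int_R^\tau(R/r)^Hr^{H\beta}\frac{dr}r\prec R^{H\beta}\pi_{\tau^H}.$$
By (\ref{d2}), the first term of (\ref{two}) is $\prec(R/\tau)^H\pi_{\tau^H}$. Both bounds are at most $(R^H/\ell)(\ell\tau^{-H})^\beta\pi_{\tau^H}$. \qed

\subsection{Proof of Proposition \ref{p1}}\label{s53}

Fix $0<\eps<\beta/6$ and put
$$\lambda=\ell^{1-\eps},\qquad\lambda'=\ell^{1-2\eps},\qquad\rho=\lambda^{1/H}.$$
It suffices to prove the bound with an extra factor $\ell^{-c\eps}$, where $c$ denotes constants independent of $\eps$. If $\tau<\rho$, then Lemma \ref{l3} gives $\E_\tau g_a(X_t)\prec\pi_{\tau^H}$, and $1\leq\ell^{-k\eps}(\ell\tau^{-H})^k$. So we assume $\rho\leq\tau\leq t$.

\medskip

{\em Step 1: splitting the coefficient.} Let $\chi_1\in C_c^\infty(I)$ equal $1$ near $K$. If the third alternative in (B) holds, put $S=\sigma^2$ and $\iota=0$. Otherwise put $S=\chi_1\sigma^2$ and $\iota=1$. Let $S^\delta$ be the convolution of $S$, at the scale $\delta$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Write
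$$w=w^\circ+h+e,\qquad w^\circ=S^{\lambda'}-\sigma^2(a),\qquad h=\chi_1\big(S^{\ell^2}-S^{\lambda'}\big).$$
Then $|h|\leq C\lambda'^s$ and $|h'|+|h''|\leq C\ell^{-4}$. The remainder is
$$e=(\sigma^2-S)+(S-S^{\ell^2})+(1-\chi_1)(S^{\ell^2}-S^{\lambda'}),$$
and its first and third terms vanish near $K$. Up to a factor $C(1+|z|)^C$, we therefore have
\begin{eqnarray}
&&|w^\circ(z)|\leq(\lambda'+|z-a|)^\beta,\qquad|(w^\circ)^{(j)}(z)|\leq\lambda'^{\beta-j}\quad(j\geq1),\label{wo}\\
&&|e(z)|\leq\lambda'^s(\ell+|z-a|)^\beta+\iota|z-a|^{s+\beta}.\label{e}
\end{eqnarray}
Put $\Theta^\circ=\chi\,(S^{\lambda'})^{b/2}$. The function $\Theta^\circ-\Theta(a)$ also satisfies (\ref{wo}). We linearize $\Theta$ around $\Theta^\circ$, as in Bony's paralinearization \cite{BCD}. Since $\chi S^{b/2-1}$ is $\beta$-H\"older and $2s\geq s+\beta$, Taylor's formula gives
\begin{equation}\label{para}
\Big|\Theta(z)-\Theta^\circ(z)-\frac{b\,\Theta(a)}{2\sigma^2(a)}h(z)\Big|\leq C\lambda'^s(\lambda'+|z-a|)^\beta .
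\end{equation}

{\em Step 2: the iteration.} For points $p_1,p_2,\dots$, with $r_j=r_{p_j}$, define
$$A_0(\zeta)=\Theta^\circ(\zeta(o))\,\psi_\ell(\zeta(o)-a),\qquad A_j(\zeta)=\frac12w^\circ(\zeta(p_j))\,\partial_{p_j}^2A_{j-1}(\zeta).$$
We apply Lemma \ref{l2} $n$ times, each time expanding again only the term that contains $w^\circ$. Since $U^{r_j}(p_j)=u(p_j)$, we get
\begin{eqnarray}
\E_\rho A_0(u)&=&\sum_{j=0}^{n-1}\int\E_\rho A_j(U^\rho)+\int\E_\rho A_n(U^{r_n})\nonumber\\
&&+\ \frac12\sum_{j=1}^n\int\E_\rho\big[(h+e)(u(p_j))\,\partial_{p_j}^2A_{j-1}(U^{r_j})\big].\label{exp}
\end{eqnarray}
A term of index $j$ is integrated in $p_1,\dots,p_j$ over $0<r_1<\dots<r_j<\rho$.

Each operator $\partial_{p_i}$ acts in one of two ways. It may act on $A_0$, at the cost $G(p_i)/\ell$. Or it may act on a factor $w^\circ(\zeta(p_{i'}))$ with $i'<i$, at the cost $G(p_i-p_{i'})/\lambda'$. Put
$$\K_i=\ell^{-2}G(p_i)^2+\lambda'^{-2}\sum_{1\leq i'<i}G(p_i-p_{i'})^2,\qquad\omega(p)=\min\big(1,\lambda'^\beta+|p|^{H\beta}\big).$$
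By (\ref{close}), (\ref{wo}), (R2) and (R3), for $r\leq\rho$,
\begin{equation}\label{tree}
\partial_{p_j}^2A_{j-1}(U^r)\prec\ell^{-\eps}\pi_\lambda\,\K_j\prod_{i<j}\omega(p_i)\K_i .
\end{equation}
The variable $A_j(U^r)$ obeys the same bound multiplied by $\omega(p_j)$. By (\ref{G1}), uniformly in the earlier points,
\begin{equation}\label{vert}
\int_{r_i<\rho}\K_i\,dp_i\leq C\ell^{-2\eps},\qquad\int_{r_i<\rho}\omega(p_i)\K_i\,dp_i\leq C\big(\ell^{\beta-4\eps}+1_{\{i\geq2\}}\ell^{2\eps}\big)\leq C\ell^{2\eps}.
\end{equation}

{\em Step 3: the error terms.} We integrate the points from the last to the first. We show that every term of (\ref{exp}), except the one with $h$ and $j=1$, is $\prec\ell^{s+\beta-c\eps}\pi_\lambda$. By Lemma \ref{l3}, $\E_\rho$ preserves such a bound.

(i) By (\ref{tree}) and (\ref{vert}), the term with $A_n$ is $\prec\ell^{(2n-1)\eps}\pi_\lambda$. We fix $n$ with $(2n-1)\eps\geq s+\beta$.

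(ii) The terms with $A_j(U^\rho)$ are negligible. Write $Z^\rho=Z^\rho(o)\vartheta+Z^\perp$, with $\vartheta$ deterministic and $Z^\perp$ independent of $Z^\rho(o)$. We have $\vartheta(o)=1$, and $|\vartheta|\leq1$ because $\Var Z^\rho(q)\leq\Var Z^\rho(o)$. The function $\psi$ and its derivatives are $k'$th derivatives of Schwartz functions, for every $k'$. We integrate by parts $k'$ times in the variable $Z^\rho(o)$, whose standard deviation is of order $\lambda$. Each integration of $\psi_\ell$ gains a factor $\ell$. The corresponding derivative falls on the Gaussian density, on $\Theta^\circ$ or on a factor $w^\circ$, and costs $\prec\lambda^{-1}$. The term is therefore $\prec\ell^{k'\eps-1-2n\eps}$ for every $k'$.

(iii) Consider a term with $h$ and $j\geq2$. By (\ref{vert}), the point $p_j$ contributes $\lambda'^s\ell^{-2\eps}$, the point $p_1$ contributes $\ell^{\beta-4\eps}$, and the other points contribute bounded factors.

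(iv) Consider a term with $e$. By (\ref{e}) and (R3), we may replace $e(u(p_j))$ by
$$\lambda'^s(\rho+|p_j|)^{H\beta}+\iota(\rho+|p_j|)^{H(s+\beta)}.$$
Expand the product of the $\K_i$. Each summand attaches every $p_i$ to one earlier point or to $o$, so it is indexed by a tree. The size $|p_j|$ is at most $C$ times the sum of the sizes of the edges. A power $|p_j|^\nu$ can thus be placed on one edge. For that edge we bound $\omega$ by $1$ and use (\ref{G1}), which gives at most $C\ell^{-2\eps}\rho^\nu$. This is legitimate for $\nu=H\beta$. If $\iota=1$, it is also legitimate for $\nu=H(s+\beta)$, because then either $\alpha=2$ or $H(s+\beta)<H(6s_\alpha+1)=3-2H$. The other edges are integrated by (\ref{vert}). The term is $\prec\ell^{-5\eps}\lambda'^{s+\beta}\pi_\lambda$.

In the remaining term we replace $A_0''$ by $\Theta(a)(\psi_\ell)''(\cdot-a)$. Since $\Theta^\circ-\Theta(a)$ satisfies (\ref{wo}), the error is again $\prec\ell^{s+\beta-c\eps}\pi_\lambda$. We add (\ref{para}) and apply Lemma \ref{l3} to obtain
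\begin{equation}\label{red}
\E_\tau g_a(X_t)-\Theta(a)\,\E_\tau\Xi\prec\ell^{s+\beta-c\eps}\pi_{\tau^H},
\end{equation}
where
$$\Xi=\frac12\int_{r_p<\rho}G(p)^2\,(\psi_\ell)''(U^{r_p}(o)-a)\,h(u(p))\,dp+\frac b{2\sigma^2(a)}\,\psi_\ell(X_t-a)\,h(X_t).$$
By (R2) and (\ref{G1}), $\Xi\prec\ell^{s-c\eps}\pi_\lambda$. With Lemma \ref{l3}, this proves the proposition for $(b,\gamma)=(0,0)$.

\medskip

{\em Step 4: the cancellation.} Let $b=\kappa_\alpha$. We apply Lemma \ref{l4} to $h/(C\lambda'^s)$. We take $\phi=\psi''$ for each $p$ in the integral, and $\phi=\psi$, $p=o$ for the last term. Since $4H<3-2H$, (\ref{G1}) gives
$$\ell^{-2}\int_{r_p<\rho}G(p)^2\big(1+|p|^H/\ell\big)^4dp\leq C\ell^{-6\eps}.$$
Hence
\begin{equation}\label{last}
\E_\tau\Xi-\mu_*\,\E_\tau\varphi_\ell(X_t-a)\prec\ell^{s-c\eps}(\ell\tau^{-H})^\beta\pi_{\tau^H},
\end{equation}
with
$$\mu_*=\int_\R h(z)\Big[\frac12\int_{r_p<\rho}G(p)^2\big(P_{\sigma^2(a)D(p)}\psi_\ell\big)''dp+\frac{\kappa_\alpha}{2\sigma^2(a)}\psi_\ell\Big](z-a)\,dz .$$
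By (\ref{magic}), the square bracket vanishes if the integral is extended to all $p$. For $r_p\geq\rho$ we have $D(p)\geq D(1,0)\lambda^2$. Moreover $\|(P_v\psi_\ell)''\|_{L^1}\leq C_{k'}\ell^{-2}(\ell^2/v)^{k'}$ for every $k'$, since $\psi$ is admissible. By Lemma \ref{l1}, the added part of the integral, and thus $\mu_*$, is smaller than every power of $\ell$. The proposition now follows from (\ref{red}), (\ref{last}) and (R1). \qed

\begin{thebibliography}{99}

\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin (2011): {\em Fourier Analysis and Nonlinear Partial Differential Equations.} Springer.

\bibitem{BC} V. Bally and L. Caramellino (2017): {\em Convergence and regularity of probability laws by using an interpolation method.} Ann. Probab. 45, 1110--1159.

\bibitem{BP} V. Bally and E. Pardoux (1998): {\em Malliavin calculus for white noise driven parabolic SPDEs.} Potential Anal. 9, 27--64.

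\bibitem{BG} R. M. Blumenthal and R. K. Getoor (1960): {\em Some theorems on stable processes.} Trans. Amer. Math. Soc. 95, 263--273.

\bibitem{BN} B. Boufoussi and Y. Nachit (2021): {\em Local times for systems of non-linear stochastic heat equations.} arXiv:2103.10724.

\bibitem{BY} N. Bouleau and M. Yor (1981): {\em Sur la variation quadratique des temps locaux de certaines semimartingales.} C. R. Acad. Sci. Paris S\'er. I 292, 491--494.

\bibitem{CHN} L. Chen, Y. Hu and D. Nualart (2021): {\em Regularity and strict positivity of densities for the nonlinear stochastic heat equation.} Mem. Amer. Math. Soc. 273, no. 1340.

\bibitem{Chong} C. Chong (2019): {\em High-frequency analysis of parabolic stochastic PDEs with multiplicative noise.} arXiv:1908.04145.

\bibitem{DD} L. Debbi and M. Dozzi (2005): {\em On the solutions of nonlinear stochastic fractional partial differential equations in one spatial dimension.} Stochastic Process. Appl. 115, 1764--1781.

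\bibitem{FP} N. Fournier and J. Printems (2010): {\em Absolute continuity for some one-dimensional processes.} Bernoulli 16, 343--360.

\bibitem{GH} D. Geman and J. Horowitz (1980): {\em Occupation densities.} Ann. Probab. 8, 1--67.

\bibitem{HNX} Y. Hu, D. Nualart and F. Xu (2014): {\em Central limit theorem for an additive functional of the fractional Brownian motion.} Ann. Probab. 42, 168--203.

\bibitem{Le} K. L\^e (2020): {\em A stochastic sewing lemma and applications.} Electron. J. Probab. 25, paper no. 38.

\bibitem{LHY} Y. Li, Y. Hu and L. Yan (2026): {\em Exact temporal variations and parameter estimation for space-time fractional stochastic heat equations driven by multiplicative noise.} arXiv:2610.04564.

\bibitem{MN} C. Mueller and D. Nualart (2008): {\em Regularity of the density for the stochastic heat equation.} Electron. J. Probab. 13, 2248--2258.

\bibitem{OT} C. Olivera and C. A. Tudor (2025): {\em Temporal quadratic and higher order variation for the nonlinear stochastic heat equation and applications to parameter estimation.} arXiv:2504.18450.

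\bibitem{PZ} E. Pardoux and T. Zhang (1993): {\em Absolute continuity of the law of the solution of a parabolic SPDE.} J. Funct. Anal. 112, 447--458.

\bibitem{Per} E. Perkins (1982): {\em Local time is a semi-martingale.} Z. Wahrsch. Verw. Gebiete 60, 79--117.

\bibitem{PoTr} J. Posp\'{\i}\v{s}il and R. Tribe (2007): {\em Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise.} Stoch. Anal. Appl. 25, 593--611.

\bibitem{SS} M. Sanz-Sol\'e and A. S\"u\ss\ (2015): {\em Absolute continuity for SPDEs with irregular fundamental solution.} Electron. Commun. Probab. 20, paper no. 14.

\bibitem{Walsh} J. B. Walsh (1986): {\em An introduction to stochastic partial differential equations.} Lecture Notes in Math. 1180, 265--439, Springer.

\end{thebibliography}
\end{document}
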